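# A Universal Diagonal Stepsize for the Variable Metric Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal stepsizes are usually justified as an estimate of one good diagonal metric. We show that diagonal stepsizes that vary over time can do much more. To a convex problem we attach its *splitting number* $K$, defined by one inequality between function values, with no reference to a Hessian, a norm or a mirror map. We give a diagonal stepsize rule, using $O(n)$ memory, under which the variable metric proximal gradient method (VM-PG) reaches accuracy $\epsilon$ in $K^2$ iterations, up to a factor polylogarithmic in the dimension, the scale and $1/\epsilon$. No randomized method improves on the exponent 2. The splitting number is bounded on nonsmooth problems that are polynomially far from every Euclidean norm and every separable function. For every sign-invariant norm, on problems well conditioned in that norm, the rule is within a polynomial of the best method designed for the norm, without knowing it.

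## 1 Introduction

This paper concerns the composite problem

$$
\underset{x\in\mathbf R^n}{\text{minimize}}\quad F(x):=f(x)+g(x),\qquad g(x)=\sum_{i=1}^n g_i(x_i). \tag{1}
$$

Here $f:\mathbf R^n\to\mathbf R$ is convex and possibly nonsmooth, and each $g_i$ is closed and convex, for instance an $\ell_1$ penalty or the indicator of an interval. Given a subgradient $f'(x^t)$ and a metric $U^t\succ0$, VM-PG sets

$$
x^{t+1}=\arg\min_x\; g(x)+\langle f'(x^t),x\rangle+\tfrac12\|x-x^t\|_{U^t}^2. \tag{2}
$$

Park, Dhar, Boyd and Shah (2019) fit a diagonal $U^t$ to the Barzilai–Borwein secant condition and observed gains on ill-conditioned problems. Their convergence bounds do not explain these gains. The underlying question is on which problems coordinatewise stepsizes can remove ill-conditioning, and by what rule.

**Summary of contributions.** We give an answer in terms of the splitting number $K$.

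- One diagonal rule makes (2) converge in $\tilde O(K^2)$ iterations, without smoothness or strong convexity (Section 2). A companion method handles nearly separable objectives whose steep growth makes $K$ large.
- The number $K$ is independent of the dimension for problems conditioned in weighted $\ell_p$ norms, in group norms with unknown overlapping groups, and in many other geometries (Section 3).
- The bound $K^2$ is optimal up to logarithms. Moreover, for each sign-invariant norm, the quantity that slows our rule also slows methods that know the norm (Section 4).

### 1.1 Related Work

**Fixed diagonal metric.** Let $\kappa_\star$ be the best condition number of a smooth, strongly convex function under diagonal scaling. Kunstner et al. (2023) attain the rate $1-1/(\sqrt{2n}\,\kappa_\star)$, and Gao et al. (2024) approach $1-1/\kappa_\star$ asymptotically. Tyurin et al. (2026) also treat this setting. Jambulapati et al. (2023) compute near-optimal scalings for quadratics, and Li and Yuan (2026) analyze diagonal secant updates under weak coupling. These guarantees rely on curvature bounds, which our problems need not have.

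**Non-Euclidean geometry.** Mirror descent exploits a known geometry. Ding and Wang (2023) use it to obtain nearly dimension-free linear rates on problems that are sharp in $\ell_1$. Martínez-Rubio and Orabona (2026) compete with the best norm in a given finite list. Cheng, Levy and Duchi (2019) show that diagonal scaling is minimax optimal for stochastic optimization over quadratically convex sets. Our rule receives no candidate geometry.

**Adaptive stepsizes.** The rule borrows several ideas from online learning: coordinatewise adaptation (Duchi et al., 2011), a logarithmic mirror map centered at the starting point (Jacobsen and Cutkosky, 2022), and clipping against an unknown gradient scale (Cutkosky, 2019). Coordinatewise regret bounds contain an additive term for each coordinate, and the sum of these terms can grow polynomially with $n$. Our analysis pays for these terms with the objective values of earlier iterates.

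## 2 Diagonal metric selection

### 2.1 Background and motivation

Let $x^\star$ minimize (1), with value $F^\star$. We assume the following.

- Each $\operatorname{dom}g_i$ is a compact interval of length at most $R$, on which $g_i$ is $G$-Lipschitz.
- Within $\ell_\infty$ distance $R$ of $x^\star$, all subgradients of $f$ have entries in $[-G,G]$.

Both constants enter only through logarithms. An unconstrained problem can therefore be placed in a very large box.

Fix $v\in\partial f(x^\star)$ with $-v\in\partial g(x^\star)$, and define

$$
\Delta(s)=f(x^\star+s)-f(x^\star)-\langle v,s\rangle\ \ge 0 .
$$

If $x^\star$ minimizes $f$ itself, we take $v=0$, and $\Delta$ is the error in $f$. Absolute values of vectors, and inequalities between vectors, are entrywise.

**Definition 1.** The *splitting number* is the least positive integer $K$ such that

$$
\frac1K\sum_{j=1}^K\Delta(w^j)\le\Delta(s) \tag{3}
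$$

for every $s\in\mathbf R^n$ and all disjointly supported $w^1,\dots,w^K$ with $|w^j|\le24|s|$.

In words, magnify an error vector, change its signs freely, and cut it into $K$ pieces. The average piece should cost no more than the original. Averaging over subsets shows that (3) then holds for every larger $K$.

The functions $\|s\|_1$ and $\|s\|_2^2$ have bounded splitting number under any diagonal scaling. For $\|s\|_\infty$ it is of order $n$, because each coordinate alone can carry the whole error.

### 2.2 Anchored diagonal stepsizes

Given an upper bound $K$ on the splitting number and $0<\epsilon\le2nGR$, set

$$
r=\frac{\epsilon}{30nG},\quad \ell=\log\Big(1+\frac Rr\Big),\quad \alpha=\frac1{16K},\quad M=\Big\lceil\frac{3\ell^2}{\alpha}\Big\rceil,\quad T=4KM,
$$

and let $\theta(y)=\operatorname{sign}(y)\log(1+|y|/r)$.

> **Algorithm 1: VM-PG with anchored diagonal stepsizes**
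>
> **given** $x\in\operatorname{dom}g$
>
> **for** each of $\lceil4\ell\rceil$ stages:
>
> Set the anchor $a:=x$ and the weights $d_i:=Gr/(\alpha R)$. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
>
> **repeat** $\tau$ times: evaluate $f'(x)$, and for all $i$ in parallel, with $y=x_i-a_i$:
>
> 1. Solve $d_i(\theta(y)-\theta(\hat y))-f_i'(x)\in\partial g_i(a_i+\hat y)$ for $\hat y$.
> 2. Let $\sigma=\operatorname{sign}(\hat y)$ and $b=\max\{\sigma\theta(y),0\}$.
> 3. If $|\theta(\hat y)|\le b+2\alpha$, *accept*: set $x_i:=a_i+\hat y$.
> 4. Otherwise *truncate*: set $x_i:=a_i+\theta^{-1}(\sigma(b+\alpha))$ and $d_i:=(1+\frac{\alpha}{2\ell})d_i$.

Step 1 is the optimality condition of a strictly convex scalar problem, so it has a unique solution. For box constraints and $\ell_1$ penalties it amounts to clipping and soft thresholding in the variable $\theta$. An iteration then costs $O(n)$ operations beyond the subgradient.

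**Remark.** For short moves, the stepsize of coordinate $i$ is about $(|x_i-a_i|+r)/d_i$. The safeguard is one-sided: a coordinate may return to the anchor at once, but may leave it only slowly. Its total movement over $K$ iterations is therefore bounded by its displacement at any iterate in the preceding $K$. Inequality (3) shows that such movement is cheap.

### 2.3 Convergence

**Theorem 1.** *Every iteration of Algorithm 1 is a step (2) with a positive diagonal $U^t$. If the splitting number is at most $K$, the last iterate satisfies $\mathbf E F(x)-F^\star\le\epsilon$. The number of iterations is*

$$
O\!\left(K^2\log^3\Big(1+\frac{30nGR}{\epsilon}\Big)\right).
$$

*The bound holds deterministically if each stage instead generates $x^0,\dots,x^{T-1}$ and passes on their average.*

If $K$ is unknown, run the deterministic version with $K=1,2,4,\dots$ and keep the best point. This costs a constant factor.

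Steep kinks in $g$ do not affect $K$. Steep kinks in $f$ can, because (3) magnifies $s$. For nearly separable objectives, a different coordinatewise method removes this restriction. It uses several subgradients per round and more memory.

**Theorem 2.** *Let $F$ be convex on $[0,1]^n$, with an oracle returning subgradients of $\ell_1$ norm at most $G$. Suppose that for an integer $W$ and unknown convex functions $\phi_i\ge0$,*

$$
\sum_i\phi_i(x_i)\le F(x)-F^\star\le W\sum_i\phi_i(x_i)\qquad\text{for all }x\in[0,1]^n. \tag{4}
$$

*For every positive integer $p$ with $2^p\ge64pW$, a deterministic method that knows only $W$ and $p$ reaches error $7G2^{-p}$ with $O(W^2p^5)$ subgradients.*

Both theorems are proved in the appendix.

## 3 Evaluation of the splitting number

### 3.1 Properties

A norm is *sign-invariant* if it depends only on $|s|$. Such a norm is nondecreasing in $|s|$. It has a *lower $q$-estimate* if $\sum_j\|w^j\|^q\le\|\sum_jw^j\|^q$ for disjointly supported vectors. This is a standard notion for Banach lattices (Lindenstrauss and Tzafriri, 1979), and Definition 1 is an analogue for convex functions.

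**Lemma 1.**

1. *The splitting number is invariant under invertible diagonal scalings.*
2. *If $\Delta_1$ and $\Delta_2$ satisfy (3), so do their nonnegative combinations.*
3. *Suppose $\|s\|^p\le\Delta(s)\le W\|s\|^p$ for a sign-invariant norm with a lower $q$-estimate, where $1\le p\le q$. Then $K\le\lceil24^qW^{q/p}\rceil$.*

The first two claims are immediate. For the third, the power mean inequality gives

$$
\frac1K\sum_j\Delta(w^j)\le W\Big(\frac1K\sum_j\|w^j\|^q\Big)^{p/q}\le W\Big(\frac{24^q}{K}\Big)^{p/q}\Delta(s).
$$

### 3.2 Examples

In each row of Table 1, $\Phi\le\Delta\le W\Phi$. The diagonal matrices and the number of groups are arbitrary and unknown. For group norms, the lower 2-estimate is Minkowski's inequality.

| Geometry | $\Phi(s)$ | $K$ | Iterations |
|---|---|---|---|
| Weighted $\ell_1$ | $\Vert Ds\Vert_1$ | $O(W)$ | $\tilde O(W^2)$ |
| Weighted $\ell_p^p$, fixed $p$ | $\Vert Ds\Vert_p^p$ | $O(W)$ | $\tilde O(W^2)$ |
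| Overlapping groups | $\sum_J\Vert D_Js\Vert_2$ | $O(W^2)$ | $\tilde O(W^4)$ |
| Squared group norm | $(\sum_J\Vert D_Js\Vert_2)^2$ | $O(W)$ | $\tilde O(W^2)$ |

*Table 1. Consequences of Theorem 1.*

**Lasso and nonnegative regression.** If $D\preceq\nabla^2f\preceq\kappa_\star D$ for a positive diagonal $D$, then $K=O(\kappa_\star)$ for every $g$. We do not claim that the resulting bound is optimal on this smooth subclass.

**Group-sparse recovery.** Let $\|\cdot\|$ be the group lasso norm for disjoint groups $J$. Let $x^\star$ be supported on a union $S$ of groups, and put $f(x)=\|x\|+\lambda\|Ax-Ax^\star\|_2$. Assume the null space property $\|s_S\|\le\frac14\|s\|+\frac\lambda2\|As\|_2$. Then

$$
\tfrac12\|s\|\le\|s\|-2\|s_S\|+\lambda\|As\|_2\le\Delta(s)\le\big(1+\lambda\max_J\|A_J\|_2\big)\|s\|,
$$

so the third row applies.

**Beyond separable and Euclidean models.** On $m\times m$ arrays, let $\Delta$ be the sum of the Euclidean norms of the rows. Then $K\le576$.

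The indicator of a row costs $\sqrt m$ and that of a column costs $m$. A separable function has the same total over all row indicators as over all column indicators. Hence (4) requires $W\ge\sqrt m=n^{1/4}$. Each column carries a copy of $\ell_1^m$, so approximating $\Delta$ by any Euclidean norm also loses a factor $n^{1/4}$. Yet Algorithm 1 minimizes every convex function within a constant factor of $\Delta$ in polylogarithmically many iterations.

## 4 Lower bounds

In this section $g$ is the indicator of a box. A method may be randomized and may query values and subgradients of $f$ anywhere in the box. Its output counts as a query.

**Theorem 3.** *There is $c>0$ with the following property. For every sufficiently large $K$ and every method, there is a problem with splitting number at most $K$ and $nGR\le K$ on which, with probability at least $0.9$, the first $cK^2$ queries all have error greater than 2. The problem also satisfies (4) with $W\le K$, after the box is rescaled.*

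Theorem 1 gives $O(K^2\log^3K)$ iterations on these problems. Thus Theorems 1 and 2 are both optimal up to logarithms.

The next result holds for each geometry separately. Fix any sign-invariant norm on $\mathbf R^n$ and define the following.

- $\mathcal P(W)$ is the class of problems with $\|x-x^\star\|\le f(x)-f(x^\star)\le W\|x-x^\star\|$ on $\mathbf R^n$.
- $N^\star(W)$ is the least number of queries with which a method designed for this norm halves the error of the center of the box, with probability at least $1/2$, on every problem in $\mathcal P(W)$.
- $m(A)$ is the largest number of disjointly supported vectors of norm at least 1 whose sum has norm at most $A$.

**Theorem 4.** *Every problem in $\mathcal P(W)$ has splitting number at most $\lceil48W\,m(48W)\rceil$, and $N^\star(W)>m(W/3)/4$. Consequently Algorithm 1 solves $\mathcal P(W)$ in*

$$
O\big(W^2\,N^\star(144W)^2\,\ell^3\big)
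$$

*iterations, with an absolute constant.*

In particular, take any family of sign-invariant norms for which tailored methods have polylogarithmic complexity at each fixed $W$. Then diagonal stepsizes have polylogarithmic complexity too.

## 5 Conclusion

A varying diagonal metric can replace a mirror map tailored to any sign-invariant norm, at a polynomial cost. Its convergence is governed by how the error splits among groups of coordinates, and the dependence on this quantity is optimal. We have not optimized constants or tested the rule numerically. It remains open whether one method can combine the nonseparable geometry of Theorem 1 with the unrestricted growth of Theorem 2.

# Appendix

## A Proofs and Derivations

### A.1 Proof of Theorem 1

We need four lemmas. The first extends (3) to vectors that overlap but are sparse on average.

**Lemma 2.** *Let $w$ be a random vector with finitely many values, such that $|w|\le8|s|$ and $\mathbf E|w|\le8|s|/K$. Then $\mathbf E\Delta(w)\le\Delta(s)$.*

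**Proof.** Replace each nonzero $w_i$ by $8|s_i|\operatorname{sign}(w_i)$ with probability $|w_i|/(8|s_i|)$, and by zero otherwise. The conditional mean is $w$, so by Jensen's inequality $\mathbf E\Delta$ does not decrease. We may therefore assume that $p_i:=\Pr(w_i\ne0)\le1/K$.

Take independent copies $w^1,\dots,w^K$ and set

$$
\tilde w^j_i=\frac{w_i^j\,\mathbf 1\{w_i^l=0\text{ for all }l\ne j\}}{(1-p_i)^{K-1}}.
$$

These vectors have disjoint supports. Since $(1-p_i)^{K-1}\ge1/3$, they satisfy $|\tilde w^j|\le24|s|$. Also $\mathbf E[\tilde w^j\mid w^j]=w^j$. Jensen's inequality and (3) give

$$
\mathbf E\Delta(w)\le\mathbf E\frac1K\sum_j\Delta(\tilde w^j)\le\Delta(s).\qquad\square
$$

Now fix a stage and let it run for $T$ iterations, producing $x^0=a,\dots,x^T$. Set $x^t=a$ for $t<0$. Note that $r\le R/15$, so $\ell>2$.

**Lemma 3.** *Each iteration has the form (2) with a positive diagonal metric. There are $\xi^t\in\partial g(x^{t+1})$ and sets $S_t$, with each coordinate in at most $M$ of the sets, such that*

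$$
\sum_{t=0}^{T-1}\langle f'(x^t)+\xi^t,\;x^{t+1}-z^t\rangle\le TnGr .
$$

*Here $z^t$ equals $a$ on $S_t$ and $x^\star$ elsewhere.*

**Proof.** Fix a coordinate $i$. Let $y$ and $y^+$ be its displacements from $a_i$ before and after a step. Let $y^\star=x_i^\star-a_i$, and let $d$ be the weight before the step. Define

$$
B(y)=\int_{y^\star}^y(u-y^\star)\theta'(u)\,du,\qquad V=dB(y),\qquad \delta=d(\theta(y^+)-\theta(y)),
$$

and let $V^+$ be the value of $V$ after the step. Since $\theta$ is increasing and $|\theta|\le\ell$ on $[-R,R]$,

$$
0\le B(y)\le2\ell|y-y^\star|,\qquad d\big(B(y^+)-B(y)\big)\le\delta(y^+-y^\star). \tag{5}
$$

*Accepted step.* Take $\xi$ from Step 1, so that $h:=f_i'(x)+\xi=-\delta$. By (5),

$$
h(y^+-y^\star)\le V-V^+. \tag{6}
$$

*Truncated step.* By symmetry, assume $\sigma=1$. Then $y<y^+<\hat y$ and $y^+>0$. Thus $a_i+y^+$ is interior to $\operatorname{dom}g_i$. Choose any subgradient $\xi$ there and put $h=f_i'(x)+\xi$, so that $|h|\le2G$. Monotonicity of $\partial g_i$ and the truncation test give

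$$
-h\ge d(\theta(\hat y)-\theta(y))\ge\delta+\alpha d,\qquad \delta\ge\alpha d. \tag{7}
$$

Including the increase of $d$, (5) gives

$$
V^+-V\le\delta(y^+-y^\star)+\alpha d\,|y^+-y^\star|.
$$

If $y^+\ge y^\star$, this and (7) imply (6). If $y^+<y^\star$, they imply $V^+\le V$, and so $hy^+\le0\le V-V^+$. We put $i\in S_t$ exactly in this last case.

In all cases $h(x_i^{t+1}-z_i^t)\le V-V^+$. The initial value of $V$ is at most $\frac{Gr}{\alpha R}\cdot2\ell R\le TGr$. Summing over $t$ and $i$ proves the inequality.

By (7), a truncation requires $d\le G/\alpha$. The number of truncations of one coordinate is therefore at most

$$
1+\frac{\log(R/r)}{\log(1+\alpha/(2\ell))}\le1+\ell\Big(\frac{2\ell}\alpha+1\Big)\le M.
$$

Finally, $h$ and $y^+-y$ either have opposite signs or both vanish. Set $U^t_{ii}=-h/(y^+-y)$ in the first case and $U^t_{ii}=1$ in the second. Then $f'(x^t)+\xi^t+U^t(x^{t+1}-x^t)=0$, which is the optimality condition of (2). $\square$

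Divide time into blocks $I_j=\{jK,\dots,jK+K-1\}$.

**Lemma 4.** *For $0\le j<T/K$ and every $t'\in I_{j-1}$,*

$$
\sum_{t\in I_j}|x^{t+1}-x^t|\le2\big(|x^{t'}-a|+r\mathbf 1\big).
$$

**Proof.** Fix $i$ and let $\omega^t=|x_i^t-a_i|+r=r\exp|\theta(x_i^t-a_i)|$. A step consists of a movement toward $a_i$ followed by a movement away from it, either of which may be empty. The second increases $|\theta|$ by at most $2\alpha$. Its length is thus at most $(e^{2\alpha}-1)\omega^t$, and $\omega^{t+1}\le e^{2\alpha}\omega^t$.

For $t\in I_j$ we get $\omega^t\le e^{4K\alpha}\omega^{t'}=e^{1/4}\omega^{t'}$. The outward movement in the block is at most

$$
K(e^{2\alpha}-1)e^{1/4}\omega^{t'}\le(e^{1/8}-1)e^{1/4}\omega^{t'}.
$$

The inward movement exceeds the outward movement by at most $\omega^{jK}$. The total is at most $e^{1/4}(2e^{1/8}-1)\omega^{t'}\le2\omega^{t'}$. $\square$

**Lemma 5.** *The iterates of a stage satisfy*

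$$
\frac1T\sum_{t=0}^{T-1}\big(F(x^t)-F^\star\big)\le\frac34\big(F(a)-F^\star\big)+7nGr.
$$

**Proof.** Write $s^t=x^t-x^\star$, $w^t=z^t-x^\star$ and $u^t=x^t-x^{t+1}$. Let

$$
\Gamma(x)=g(x)-g(x^\star)+\langle v,x-x^\star\rangle.
$$

This is a sum of nonnegative functions of one coordinate each, vanishing at $x^\star$. Moreover $F(x^t)-F^\star=\Delta(s^t)+\Gamma(x^t)$.

Convexity gives

$$
\begin{aligned}
f(x^t)&\le f(z^t+u^t)+\langle f'(x^t),x^{t+1}-z^t\rangle,\\
g(x^{t+1})&\le g(z^t)+\langle\xi^t,x^{t+1}-z^t\rangle.
\end{aligned}
$$

Add these and rewrite them in terms of $\Delta$ and $\Gamma$; the terms linear in $v$ cancel. Lemma 3 bounds the inner products and gives $\sum_t\Gamma(z^t)\le M\Gamma(a)$. With sums over $0\le t<T$,

$$
\sum_t\big(\Delta(s^t)+\Gamma(x^{t+1})\big)\le\sum_t\Delta(w^t+u^t)+M\Gamma(a)+TnGr. \tag{8}
$$

Fix a block $I_j$ and $t'\in I_{j-1}$. We have $|x^{t'}-a|\le|s^{t'}|+|s^0|$. Split each entry of $u^t$ in the proportions $|s_i^{t'}|:|s_i^0|:r$. By Lemma 4, this writes $u^t=p^t+q^t+o^t$ with

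$$
\sum_{t\in I_j}|p^t|\le2|s^{t'}|,\qquad\sum_{t\in I_j}|q^t|\le2|s^0|,\qquad|o^t|\le2r\mathbf 1 .
$$

By convexity,

$$
\Delta(w^t+u^t)\le\tfrac14\big[\Delta(4w^t)+\Delta(4p^t)+\Delta(4q^t)+\Delta(4o^t)\big].
$$

We bound these terms as follows.

- Lemma 2, with $t$ uniform in $I_j$, gives $\sum_{t\in I_j}\Delta(4p^t)\le K\Delta(s^{t'})$ and $\sum_{t\in I_j}\Delta(4q^t)\le K\Delta(s^0)$.
- We have $|w^t|\le|s^0|$ and $\sum_t|w^t|\le M|s^0|$. Lemma 2, with $t$ uniform over the whole stage, gives $\sum_t\Delta(4w^t)\le T\Delta(s^0)$.
- Since $8r\le R$, we have $\Delta(4o^t)\le2G\|4o^t\|_1\le16nGr$.

Average over $t'\in I_{j-1}$ and sum over $j$ to obtain

$$
\sum_t\Delta(w^t+u^t)\le\frac14\sum_t\Delta(s^t)+\Big(\frac T2+\frac K4\Big)\Delta(s^0)+4TnGr.
$$

The left side of (8) is at least $\sum_t(F(x^t)-F^\star)-\Gamma(a)$. Therefore

$$
\frac34\sum_t\big(F(x^t)-F^\star\big)\le\Big(\frac T2+\frac K4\Big)\Delta(s^0)+(M+1)\Gamma(a)+5TnGr.
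$$

The coefficients of $\Delta(s^0)$ and $\Gamma(a)$ are both at most $9T/16$. Dividing by $3T/4$ proves the claim. $\square$

**Proof of Theorem 1.** The first claim is part of Lemma 3. Lemma 5 bounds the expected error of $x^\tau$ and, by convexity, the error of the average iterate. The initial error is at most $2nGR$, and $(3/4)^{4\ell}\le e^{-\ell}\le r/R$. After $\lceil4\ell\rceil$ stages the error is thus at most $2nGr+28nGr=\epsilon$. The number of iterations is at most $\lceil4\ell\rceil T=O(K^2\ell^3)$. $\square$

### A.2 Proof of Theorem 2

Notation is local to this subsection. Keeping one residual per grid point is an idea from calibrated forecasting (Arunachaleswaran et al., 2025). Refining frequently visited cells follows the zooming principle of Kleinberg et al. (2008).

**The method.** Set $r=2^{-p}$, $N=32pW$ and $T=64p^2WN$. The weights $\pi_0=2^{-p}$ and $\pi_j=2^{j-1-p}$ for $1\le j\le p$ sum to one. There are $p$ stages of $T$ rounds. Each stage has an anchor $a\in[2r,1-2r]^n$, the first being the center of the box.

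Each coordinate works with displacements from $a_i$. It keeps *knots*, initially $-a_i,-r,r,1-a_i$. Each knot has a *load*, initially zero. A *pointer* $y^t$ starts at the knot $r$.

A *cell* is the interval between consecutive knots of equal sign. Its width $|C|$ is the logarithm of the ratio of its outer endpoint to its inner endpoint. The two initial cells have depth 0. Let $C^t$ be the cell whose inner endpoint is $y^t$, with $|C^t|=0$ if there is none. Round $t$ has three steps.

1. For $j=0,\dots,p$, let $\beta_j$ be the $(jN+1)$st largest modulus among the pointers so far that have the sign of $y^t$. Count repetitions, include $y^t$, and take $\beta_j=r$ if there are too few. Define the *probe* $y^{t,j}=\operatorname{sign}(y^t)\min\{|y^t|,\beta_j\}$. The $j$th probes of all coordinates, added to $a$, form the query $x^{t,j}$. Let $h^{t,j}=F_i'(x^{t,j})$.
2. Compute the *signal* $m^t=\sum_j\pi_jh^{t,j}|y^{t,j}|$. Let $u$ be the knot adjacent to $y^t$ in the direction of $-m^t$. If $m^t=0$ or there is no such knot, skip this step. Otherwise cancel as much of $|m^t|$ as possible against the load of $u$, reducing both. If part of $|m^t|$ remains, store it as the load of $y^t$ and move the pointer to $u$.
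3. If $C^t$ has now occurred $N$ times and has depth less than $p$, split it into two cells of equal width and the next depth. The new knot has zero load.

The next anchor is $\frac1T\sum_{t,j}\pi_jx^{t,j}$, clipped to $[2r,1-2r]^n$.

**Two bounds for a round.** Fix a coordinate and write $\phi(y)=\phi_i(a_i+y)$ and $y^\star=x_i^\star-a_i$. By (4), $\phi(y^\star)=0$. Let $c=\max\{\phi(-r),\phi(r)\}\ge\phi(0)$, and define

$$
P_t=\sum_j\pi_j\phi(y^{t,j}),\qquad L_t=\sum_j\pi_j\inf_z\big[h^{t,j}(y^{t,j}-z)+W\phi(z)\big],
$$

where $z$ ranges over $[-a_i,1-a_i]$. Taking $z=y^{t,j}$ gives $L_t\le WP_t$.

Next let $u$ have the sign of $y^t$, with $|u|\ge|y^t|$. Take $z=\rho y^\star$, where $\rho=y^{t,j}/u\in(0,1]$. Since $\phi(\rho y^\star)\le(1-\rho)c\le c\log(1/\rho)$,

$$
L_t\le m^t\,\frac{u-y^\star}{|u|}+Wc\log\frac{|u|}{|y^{t,p}|}. \tag{9}
$$

**Cancellation.** The knot under the pointer always has zero load. A positive load is the remainder of the signal from the last round in which the pointer left that knot. The pointer moves only between adjacent knots, so each cancellation pairs equal amounts $\mu$ of two signals of opposite sign.

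Divide each nonzero signal into portions according to their fate. Bound $L_t$ by the corresponding convex combination of the following bounds.

- *A pair at knots of equal sign.* Use (9) for both rounds, with $u$ the outer knot. The linear terms cancel. Knots are never removed, so $u$ lies in the cell $C^t$ of the inner round.
- *A pair at $-r$ and $r$.* Use $u=y^t$ for each round. The linear terms sum to $2\mu$. Charge $\mu$ to each round, for which $|m^t|\le r\sum_j\pi_j|h^{t,j}|$.
- *A skipped round, including $m^t=0$.* Use $u=y^t$. The linear term is nonpositive, since either $m^t=0$ or $-m^t$ points out of the interval.
- *A load left at the end.* Use $L_t\le WP_t$.

Let $\mathcal U$ be the set of rounds that own a final load. Their pointers are distinct knots, so $|\mathcal U|\le4+T/N$. We obtain

$$
\sum_tL_t\le Wc\sum_t\Big(|C^t|+\log\frac{|y^t|}{|y^{t,p}|}\Big)+W\sum_{t\in\mathcal U}P_t+r\sum_{t,j}\pi_j|h^{t,j}|. \tag{10}
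$$

Cells of one depth have total width at most $2p$. Each occurs at most $N$ times unless its depth is $p$. Hence $\sum_t|C^t|\le2p^2N+Tp2^{-p}$.

For each sign and each $s\ge r$, at most $pN$ rounds have $|y^{t,p}|\le s<|y^t|$. Integrating against $ds/s$ over $[r,1]$ bounds the sum of the logarithms in (10) by $2p^2N$.

**The final loads.** Fix a sign and a level $\lambda>0$. Let $A$ be the set of displacements of that sign with $\phi>c+\lambda$. By convexity, $A$ is empty or an interval that reaches the outer boundary and avoids $\pm r$. Suppose the pointer lies in $A$ in $\nu\ge1$ rounds. In the $l$th such round, the probes in $A$ have total weight

$$
\omega_l=2^{\min\{p,\lfloor(l-1)/N\rfloor\}-p}.
$$

In other rounds no probe lies in $A$. Put $\Omega=\sum_{l\le\nu}\omega_l$.

Apart from the outer boundary, each knot in $A$ was created by splitting a cell. Either the inner endpoint of that cell lies in $A$, which accounts for $N$ of the $\nu$ rounds, or the cell straddles the start of $A$. At most one cell of each depth does the latter. Thus $A$ contains at most $1+p+\nu/N$ knots, and the rounds in $\mathcal U$ place weight at most $(1+p+\nu/N)\omega_\nu$ in $A$.

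If $\nu\le N$, this weight is at most $(p+2)r$. If $\nu>N$, then $\Omega\ge N\omega_\nu/2$ and $\nu\omega_\nu\le pN\omega_\nu+\Omega$, so it is at most $(4p+3)\Omega/N$. Integrating over $\lambda$ and adding both signs gives

$$
\sum_{t\in\mathcal U}P_t\le c|\mathcal U|+\frac{4p+3}N\sum_tP_t+2(p+2)r\sup\phi .
$$

Our parameters satisfy

$$
\frac{W(4p+3)}N\le\frac14,\qquad 2(p+2)W\le T,\qquad W\Big(4p^2N+Tp2^{-p}+4+\frac TN\Big)\le\frac T8.
$$

So (10) becomes

$$
\sum_tL_t\le\frac14\sum_tP_t+\frac{Tc}8+Tr\sup\phi+r\sum_{t,j}\pi_j|h^{t,j}|. \tag{11}
$$

**Summing over coordinates.** Let $E_t=\sum_j\pi_j(F(x^{t,j})-F^\star)$. The subgradient inequality and (4) give $\sum_iP_{t,i}\le E_t\le\sum_iL_{t,i}$. The lower bound in (4) also gives $\sum_ic_i\le F(a)-F^\star+Gr$ and $\sum_i\sup\phi_i\le G$. Summing (11) yields

$$
\frac1T\sum_tE_t\le\frac16\big(F(a)-F^\star\big)+3Gr.
$$

By convexity this bounds the error of the weighted average, and clipping adds at most $2Gr$. After $p$ stages the error is at most $6^{-p}G+6Gr\le7Gr$. The number of subgradients is $p(p+1)T=O(W^2p^5)$. $\square$

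### A.3 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** We embed a staggered maximum, as in Nemirovski (1994), in a sharp function. Put $W=K/24$, $Q=\lfloor W^2/500\rfloor$, $\mu=1/\sqrt{3Q}$ and $\gamma=\mu/(4Q)$. The box is $[-1,1]^n$.

Draw $\sigma^1,\dots,\sigma^Q$ independently and uniformly from $\{\pm1\}^n$. Define

$$
x^\star=\operatorname{sign}\Big(\sum_j\sigma^j\Big),\qquad H_t(x)=\max_{j\le t}\Big\{\frac\mu2-\frac{\langle\sigma^j,x\rangle}n-j\gamma\Big\},
$$

$$
f(x)=\max\big\{\|x-x^\star\|_1/n,\;WH_Q(x)\big\}.
$$

A sum $Z$ of $Q$ independent signs satisfies $\mathbf E|Z|\ge(\mathbf EZ^2)^{3/2}/(\mathbf EZ^4)^{1/2}\ge\sqrt{Q/3}$. By symmetry, $\mathbf E\sigma_i^jx_i^\star\ge\mu$. Hoeffding's inequality then shows that $H_Q(x^\star)\le0$, except with probability at most $Qe^{-n\mu^2/8}$.

On this event, $\|s\|_1/n\le f(x^\star+s)\le W\|s\|_1/n$ for all $s$. So (4) holds, and Lemma 1 bounds the splitting number by $K$. We may take $G=W/n$ and $R=2$.

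Consider an auxiliary run of the method in which query $t$ is answered according to $WH_t$. Its query $x^t$ is independent of $\sigma^t,\dots,\sigma^Q$. Except with probability at most $2Q^2e^{-n\gamma^2/18}$,

$$
|\langle\sigma^j,x^t\rangle|\le n\gamma/3\qquad\text{for all }t\le j\le Q.
$$

Then piece $t$ strictly exceeds all later pieces at $x^t$, and

$$
WH_t(x^t)\ge W\mu/6>2\ge\|x^t-x^\star\|_1/n .
$$

Hence $f=WH_t$ near $x^t$. The auxiliary run is therefore a true run, and all $Q$ queries have error greater than 2.

For large $n$, the two exceptional probabilities sum to at most $0.1$. Averaging over the signs gives a fixed problem with the stated property. $\square$

**Proof of Theorem 4.** For the bound on the splitting number, assume $\|s\|=1$ and take $w^j$ as in Definition 1. Any subfamily has a sum of norm at most 24. So at most $m(48W)$ pieces have norm at least $1/(2W)$. Each of these has $\Delta(w^j)\le24W$, and every other piece has $\Delta(w^j)\le1/2$. For $K\ge48W\,m(48W)$ the average is at most $1\le\Delta(s)$. The same argument applies to any $s$ after scaling these thresholds by $\|s\|$.

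For the lower bound we expose hidden signs one at a time, following Braun et al. (2017). Let $m=m(W/3)$, which we may assume is positive, and let $u^1,\dots,u^m$ attain it. The box is $\{x:|x|\le|\sum_ju^j|\}$.

By duality and sign-invariance, there are vectors $c^j$ of dual norm at most 1, supported within the support of $u^j$, with $\langle c^j,u^j\rangle=1$. Draw independent signs $\sigma_j$, and set

$$
x^\star=\sum_j\sigma_ju^j,\qquad f(x)=\max\Big\{\|x-x^\star\|,\;W\max_j\big(1-\sigma_j\langle c^j,x\rangle\big)\Big\}.
$$

Each affine piece vanishes at $x^\star$, so the problem lies in $\mathcal P(W)$. On the box, $\|x-x^\star\|\le2W/3$, and the center has error $f(0)=W$. Whenever an affine piece is active, the oracle returns the gradient of the active piece of least index.

At a query $x$, order the unexposed indices by decreasing $|\langle c^j,x\rangle|$, breaking ties by index. Expose their signs until one has $\sigma_j\langle c^j,x\rangle\le0$. If such a sign is found, then $f(x)\ge W$, and the exposed signs determine the oracle's answer.

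Each exposure succeeds with conditional probability at least $1/2$. The number of exposures needed for $Q$ queries is thus dominated by a sum of $Q$ geometric variables of mean 2. For $Q\le m/4$, Markov's inequality shows that the signs run out with probability at most $2Q/(m+1)<1/2$. Otherwise no query improves on the center.

Hence $N^\star(W)>m(W/3)/4$. In particular $m(48W)<4N^\star(144W)$, and the last claim follows from Theorem 1. $\square$
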